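# MOSCO-TYPICAL CONVEX SETS NEED NOT BE CHEBYSHEV

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beer and Lucchetti proved that most closed convex subsets of a reflexive space are Chebyshev, in the sense of Baire category for the Attouch–Wets topology. They asked whether this holds for the Mosco topology in separable reflexive spaces. We show that it fails in $Y\oplus_1\mathbb R$ for every infinite dimensional separable reflexive $Y$. Moreover, every such space has a renorming of arbitrarily small distortion under which most closed convex sets have, at a dense set of points, a noncompact set of nearest points whose closed affine hull is a hyperplane. On the other hand, most closed convex sets are Chebyshev in $\ell_2\oplus_1\ell_2$ and in $\ell_2\oplus_\infty\mathbb R$.

## 1. Introduction

Let $\mathscr C(X)$ be the family of nonempty closed convex subsets of a reflexive Banach space $X$. For $x\in X$ and $A\in\mathscr C(X)$, the set $P(x,A)$ of points of $A$ nearest to $x$ is nonempty, and $A$ is *Chebyshev* if $P(x,A)$ is a singleton for every $x$. All members of $\mathscr C(X)$ are Chebyshev exactly when the norm is rotund. For other norms one may hope that most members are Chebyshev, in the sense of Baire category. The meaning of this depends on the topology of $\mathscr C(X)$.

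For the Attouch–Wets topology $\tau_{aw}$, Beer and Lucchetti [2, Theorem 5.1] confirmed the hope in every reflexive space, using Klee's theorem [6] that most bounded convex bodies are rotund. Directly after their proof they asked whether $\tau_{aw}$ can be replaced by the weaker Mosco topology $\tau_M$, at least for separable $X$.

There is good evidence for a positive answer. The Chebyshev sets are $\tau_M$-dense, since they are $\tau_{aw}$-dense. Also, Beer [1] had shown that in a separable reflexive space $\tau_M$-most sets are *almost Chebyshev*, meaning that $P(x,A)$ is a singleton for most $x$. This is the closest result we know. Later work on typical convex sets, such as the porosity theorem of Reich and Zaslavski [9], uses the Hausdorff metric. In that metric, dense sets of points of nonuniqueness were found by Zamfirescu [10] for nearest points in typical nonconvex compacta, and by De Blasi and Zhivkov [4] for farthest points in typical bounded convex sets.

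In this paper we answer the question negatively. All our spaces are infinite dimensional, separable and reflexive. In §3 we show that the Chebyshev sets are either meager or residual for $\tau_M$. In §4 we show that a single conical corner on the unit ball makes them meager, so that $\ell_2\oplus_1\mathbb R$ is a counterexample. In §5 we show that Beer's theorem cannot be improved for general norms. After an arbitrarily small renorming of any of our spaces, the meager exceptional set of points $x$ is dense for most $A$. On a dense set of $x$, the set $P(x,A)$ is even noncompact and has a hyperplane as its closed affine hull, the largest hull that a set of nearest points can have. Finally, in §6 we give nonrotund spaces in which the answer is positive. These show that a positive answer passes neither to norm-one complemented subspaces nor to duals.

## 2. Preliminaries

Throughout, $X$ is a real, infinite dimensional, separable, reflexive Banach space with closed unit ball $U$. Topological terms in $X$ and $X^*$ refer to the norm unless the weak topology is named. The polar of $B\subset X$ is $B^\circ$.

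The Mosco topology on $\mathscr C(X)$ is generated by the families $\{A:A\cap V\ne\emptyset\}$, with $V$ open, and $\{A:A\cap D=\emptyset\}$, with $D$ weakly compact. From now on $\mathscr C(X)$ carries this topology, and *most* means all outside a meager family. The maps $A\mapsto y+rA$, $r>0$, are homeomorphisms. By [1], $\mathscr C(X)$ is Polish, and $A_n\to A$ if and only if the following two conditions hold:

(2.1) every $a\in A$ is a norm limit of points $a_n\in A_n$;

(2.2) $A$ contains every weak subsequential limit of points $a_n\in A_n$.

Mosco's theorem on the continuity of conjugation [7], applied to indicator functions, shows that $A_n\to A$ also implies:

(2.3) every $g\in X^*$ is a norm limit of functionals $g_n$ with $\sup_{A_n}g_n\to\sup_Ag$.

A continuous image of a Polish space in $\mathscr C(X)$ has the Baire property [5, 21.6]. Hence it is either meager, or residual in some nonempty open set. A family is residual whenever the open sets in which it is residual have dense union.

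## 3. Some tools for category arguments

Let $\mathscr O\subset\mathscr C(X)$ be open. A *frame* for $\mathscr O$ is a pair $(F,W)$, where $W=\bigcap_{i\le m}\{g_i<\alpha_i\}$ with $g_i\in X^*$, and $F\subset W$ is finite and nonempty, such that
$$C\in\mathscr C(X),\quad F\subset C\subset W\quad\Longrightarrow\quad C\in\mathscr O .$$

**Lemma 3.1.** *If $A\in\mathscr O$, there is a frame $(F,W)$ for $\mathscr O$ with $F\subset A\subset W$. It remains a frame under sufficiently small perturbations of the points of $F$ and of the functionals $g_i$.*

*Proof.* Take a basic neighborhood of $A$ inside $\mathscr O$, consisting of the sets that meet $V_1,\dots,V_n$ and miss $D$, where $n\ge1$. Form $F$ by choosing a point from each $A\cap V_j$. Separation and weak compactness give finitely many $g_i,\alpha_i$ with $\sup_Ag_i<\alpha_i$ and $D\subset\bigcup_i\{g_i>\alpha_i\}$. These define $W$. The last assertion holds because $D$ is bounded and $\max_i(g_i-\alpha_i)$ is bounded away from zero on $D$. □

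All our frames are obtained from this lemma. If $f\neq0$ and $f\le\beta$ on $A$, a small translation of $F$ gives a frame with $A\subset W$ and $f<\beta$ on $F$.

The next lemma is a standard form of the Baire category argument.

**Lemma 3.2.** *Let $R$ be Polish, and let $\pi:R\to\mathscr C(X)$ be a continuous map under which every nonempty open set has somewhere dense image. If $O\subset R$ is nonempty and open, and $R'$ is a dense $G_\delta$ in $R$, then $\pi(O\cap R')$ is residual in some nonempty open set.*

*Proof.* Closed nowhere dense sets have nowhere dense preimages. By Baire's theorem in $R$, the set $\pi(O\cap R')$ is not meager. It is a continuous image of a Polish space. □

We also need an instance of the topological zero-one law [5, 8.46]. The use of independent functionals is borrowed from [2, Theorem 4.9].

**Lemma 3.3.** *A translation invariant family that is residual in some nonempty open subset of $\mathscr C(X)$ is residual.*

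*Proof.* It suffices to show that any nonempty open $\mathscr O_1$ meets a translate of any nonempty open $\mathscr O_2$. Take frames $(F_1,W_1)$ and $(F_2,W_2)$, perturbed so that all their functionals together are linearly independent. Choose $y$ at which the functionals of $W_1$ equal $-1$ and those of $W_2$ equal $1$. For large $t$ we have $F_2+ty\subset W_1$ and $F_1-ty\subset W_2$. Then $C=\operatorname{conv}(F_1\cup(F_2+ty))$ lies in $\mathscr O_1$, and $C-ty$ lies in $\mathscr O_2$. □

**Theorem 3.4.** *The Chebyshev sets are either meager or residual in $\mathscr C(X)$.*

*Proof.* Their complement is translation invariant. It is the projection of
$$\{(A,x,a,b):a,b\in A,\ a\ne b,\ \|x-a\|=\|x-b\|\le d(x,A)\},$$
which is a $G_\delta$ by (2.1) and (2.2). Apply Lemma 3.3. □

## 4. Unit balls with a corner

In this section $K$ is a closed convex cone with nonempty interior and a bounded base. The latter means that some $h\in X^*$ satisfies $h(v)\ge\|v\|$ on $K$. We shall show that most $A$ contain a segment of the boundary of $A+K$ whose direction is in $K$.

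Let $\chi(S)$ be the Hausdorff measure of noncompactness of $S$: the infimum of those $r>0$ for which finitely many closed balls of radius $r$ cover $S$. It is monotone and positively homogeneous, and $\chi(S\cup S')=\max\{\chi(S),\chi(S')\}$. It is unchanged by taking the closed convex hull or by adding a nonempty compact set. Put
$$\chi(C;b)=\inf\{\chi(C\cap N):N\text{ is a weak neighborhood of }b\}.$$
This is weakly upper semicontinuous in $b$. We note two facts.

(4.1) If $\chi(C;b)<\eta$, then $C\cap N\subset b+2\eta U$ for some weak neighborhood $N$ of $b$.

(4.2) If $b\in\operatorname{int}C$, then $\chi(C;b)>0$.

For (4.1), cover some $C\cap N$ by finitely many closed balls of radius $\eta$, and remove from $N$ those that miss $b$. For (4.2), suppose $b+\rho U\subset C$. Every $C\cap N$ then contains a ball of radius $\rho$ in an infinite dimensional affine subspace, so $\chi(C\cap N)\ge\rho/4$ by Riesz's lemma.

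Write $\kappa(v)=\chi(K;v)$. This function is positively homogeneous and vanishes off $K$. Since $K\cap\{h<t\}\subset tU$, it is finite and $\kappa(0)=0$. Since $K+w\subset K$ for $w\in K$,
$$\kappa(v+w)\ge\kappa(v)\qquad(w\in K).\tag{4.3}$$
If $v\in\operatorname{int}K$ and $0<s<1$, then $v'-(1-s)v\in K$ for $v'$ near $v$. Thus (4.3) shows that $\kappa$ is norm lower semicontinuous on $\operatorname{int}K$.

**Lemma 4.1.** *Let $Q$ be nonempty, compact and convex, and let $C=Q+K$.*

(a) *For every $b\in X$, $\chi(C;b)=\max_{a\in Q}\kappa(b-a)$.*

(b) *If $N$ is weakly open and $E=\{b\in C\cap N:\chi(C;b)=0\}$, then $\chi(E)=\chi(C\cap N)$.*

*Proof.* (a) The maximum exists by upper semicontinuity, and the inequality $\ge$ is clear. Let $s$ exceed the maximum. By compactness, $Q$ is covered by finitely many sets $a_i+N_i$, where $N_i$ is a convex symmetric weak neighborhood of $0$ and $\chi(K\cap(b-a_i+2N_i))<s$. With $N=\bigcap N_i$,
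$$C\cap(b+N)\subset Q+\bigcup_i\bigl(K\cap(b-a_i+2N_i)\bigr).$$
Hence $\chi(C;b)<s$.

(b) We use the familiar argument for points of continuity (cf. [8]). The sets $C\cap\{h\le t\}$ are weakly compact, so $C$ is locally compact, hence Baire, in the weak topology. Covering $C$ by countably many closed balls of radius $\eta/2$ shows that the relatively weakly open set $\{b\in C:\chi(C;b)<\eta\}$ is weakly dense in $C$. Therefore $E$ is weakly dense in $C\cap N$, and $C\cap N\subset\overline{\operatorname{conv}}\,E$. □

Let $R_0$ consist of the pairs $(A,b)\in\mathscr C(X)\times X$ such that $b\in A\setminus(A+\operatorname{int}K)$ and
$$b-v\in A\quad\text{for some }v\in K\text{ with }h(v)>1\text{ and }\kappa(v)=0.\tag{4.4}$$

**Lemma 4.2.** *Let $(A_0,b_0)\in R_0$, let $\mathscr O$ be an open neighborhood of $A_0$, and let $\eta>0$. There are a polytope $A_1\in\mathscr O$, a vector $v_1\in\operatorname{int}K$, and numbers $\lambda>1$, $\sigma>0$ such that:*

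(i) *$b_0\in A_1$, $b_0-v_1\in A_1$, and $\kappa(v_1)>\sigma$;*

(ii) *every $v\in K\cap(b_0-A_1)$ satisfies $\kappa(v)<\eta$, and also $\kappa(v)<\sigma$ if $h(v)\le\lambda$.*

*Proof.* Take $v_0$ as in (4.4), put $\mu=h(v_0)$, and fix $\lambda\in(1,\mu)$. Separating $b_0$ from $A_0+\operatorname{int}K$ gives $f\ne0$ with $f\le0$ on $K$ and $f\le f(b_0)$ on $A_0$. In particular $f(v_0)=0$. Choose a frame $(F,W)$ for $\mathscr O$ with $A_0\subset W$ and $f<f(b_0)$ on $F$.

Fix $k\in\operatorname{int}K$ with $h(k)=\mu$. For $0<t<1$ put $k_t=(1-t)v_0+tk$, and let $E_t$ be the convex cone generated by $k_t$ and $b_0-F$. The set
$$S_t=\{v\in K\cap E_t:h(v)=\mu\}$$
is compact and convex, and contains $k_t\in\operatorname{int}K$.

We claim that $S_t$ shrinks to $v_0$ as $t\to0$. Write $v\in S_t$ as $\alpha k_t+\sum_{p\in F}\gamma_p(b_0-p)$ with nonnegative coefficients. From $f(v)\le0$ we get
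$$\sum_p\gamma_pf(b_0-p)\le\alpha t|f(k)|.$$
Each $f(b_0-p)$ is positive, so $\|v-\alpha v_0\|\le c\alpha t$ with $c$ independent of $t$ and $v$. Applying $h$ gives $\mu|1-\alpha|\le c\alpha t\|h\|$. Thus $\alpha\to1$ uniformly, and the claim follows.

Let $c_1=\max\{\mu,\max_{p\in F}h(b_0-p)\}$. As $\kappa(v_0)=0$, upper semicontinuity lets us fix $t$ so small that
$$b_0-S_t\subset W\quad\text{and}\quad m:=\max_{S_t}\kappa<\eta\mu/c_1.$$
By (4.2), $m>0$. Let $v^*\in S_t$ attain $m$, and put $v_1=(1-s)v^*+sk_t$, where $0<s<1-\lambda/\mu$. Then $v_1\in S_t\cap\operatorname{int}K$, and (4.3) gives $\kappa(v_1)\ge(1-s)m>\lambda m/\mu$. Choose $\sigma$ with $\lambda m/\mu<\sigma<\kappa(v_1)$, and set
$$A_1=\operatorname{conv}(F\cup\{b_0,b_0-v_1\})\in\mathscr O.$$
We have $b_0-A_1\subset E_t\cap\{h\le c_1\}$. By homogeneity, $\kappa(v)\le mh(v)/\mu$ on $K\cap(b_0-A_1)$, which gives (ii). □

**Lemma 4.3.** *Under the hypotheses of Lemma 4.2, the family*
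$$\{A\in\mathscr O:(A,b)\in R_0\text{ for some }b\text{ with }\|b-b_0\|<3\eta\}$$
*is somewhere dense.*

*Proof.* Take $A_1,v_1,\lambda,\sigma$ from Lemma 4.2, and choose $c>\lambda$ with $h<c$ on $b_0-A_1$. Let $D$ be the set of $v\in K\cap\{h\le c\}$ satisfying at least one of the conditions
$$h(v)=c;\qquad\kappa(v)\ge\eta;\qquad h(v)\le\lambda\ \text{ and }\ \kappa(v)\ge\sigma.$$
It is weakly compact and misses the compact set $b_0-A_1$. Choose $\rho\in(0,\eta)$ so that $A_1$ misses $b_0-D+\rho U$, and so that $\kappa>\sigma$ on $v_1+2\rho U$. Let $\mathscr V$ consist of the members of $\mathscr O$ that miss $b_0-D+\rho U$ and meet the open balls of radius $\rho$ about $b_0$ and $b_0-v_1$. This family is open and contains $A_1$. We prove density in $\mathscr V$.

Let $\mathscr O'\subset\mathscr V$ be nonempty and open, with frame $(F,W)$. Put $A=\operatorname{conv}F$, and take $b',a'\in A$ in the first and second balls respectively. Then $\kappa(b'-a')>\sigma$, and $b'-A$ misses $D$. The convex set $K\cap(b'-A)$ contains $0$ and misses $\{h=c\}$, so $h<c$ on it. Put
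$$C=A+K,\qquad Q=\{a\in A:h(b'-a)\le\lambda\}.$$
The definition of $D$ and Lemma 4.1(a) give
$$\chi(Q+K;b')<\sigma<\chi(C;b')<\eta.$$

Using (4.1), choose a weakly open $N$ with $b'\in N\subset W$ such that
$$\chi((Q+K)\cap N)<\sigma,\qquad C\cap N\subset b'+2\eta U,\qquad |h-h(b')|<\lambda-1\text{ on }N.$$
Since $\chi(C\cap N)>\sigma$, Lemma 4.1(b) supplies $b\in C\cap N$ with $\chi(C;b)=0$ and $b\notin Q+K$. Write $b=a+v$ with $a\in A$ and $v\in K$. Then $a\notin Q$, so $h(v)=h(b'-a)+h(b-b')>1$. Lemma 4.1(a) gives $\kappa(v)=0$.

The set $A'=\operatorname{conv}(A\cup\{b\})$ belongs to $\mathscr O'$. Also $A'+\operatorname{int}K\subset\operatorname{int}C$, while $b\notin\operatorname{int}C$ by (4.2). Hence $(A',b)\in R_0$, and $\|b-b_0\|<3\eta$. □

**Theorem 4.4.** *Let $K\subset X$ be a closed convex cone with nonempty interior and a bounded base. Then most $A\in\mathscr C(X)$ contain distinct points $a,b$ with $b-a\in K$ and $b\notin A+\operatorname{int}K$.*

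*Proof.* Lemma 4.1(b), with $Q=\{0\}$ and $N=\{h>1\}$, gives $v\in K$ with $h(v)>1$ and $\kappa(v)=0$. Then $([0,v],v)\in R_0$, so the closure $R$ of $R_0$ in $\mathscr C(X)\times X$ is a nonempty Polish space. By Lemmas 4.3 and 3.2, its projection to $\mathscr C(X)$ is residual in a nonempty open set.

Let $(A,b)$ be a limit of pairs $(A_n,b_n)\in R_0$. By convexity there are $v_n\in K$ with $h(v_n)=1$ and $b_n-v_n\in A_n$. A subsequence converges weakly to some $v\in K$ with $h(v)=1$. By (2.2), $b$ and $b-v$ belong to $A$. By (2.1), $b\notin A+\operatorname{int}K$. So every set in the projection has the stated property. This property is translation invariant, and Lemma 3.3 completes the proof. □

In the language of vector optimization, most sets have a weakly efficient point that is not efficient.

Call a unit vector $p$ a *corner* of $U$ if
$$p+(K\cap\varepsilon U)\subset U\subset p+K$$
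for some $\varepsilon>0$ and some cone $K$ as in Theorem 4.4.

**Theorem 4.5.** *If $U$ has a corner, then the Chebyshev sets are meager in $\mathscr C(X)$. In particular this holds for $X=Y\oplus_1\mathbb R$, where $Y$ is any infinite dimensional separable reflexive space.*

*Proof.* Take $A,a,b$ as in Theorem 4.4, and let $x=b+p$. The open unit ball about $x$ lies in $b-\operatorname{int}K$, which misses $A$. So $d(x,A)\ge1$. For small $s\ge0$, the point $b-s(b-a)$ of $A$ has distance $\|p+s(b-a)\|\le1$ from $x$. Thus $P(x,A)$ contains a nondegenerate segment.

In $Y\oplus_1\mathbb R$, take $p=(0,1)$, $K=\{(y,t):\|y\|\le-t\}$, $h(y,t)=-2t$, and $\varepsilon=1$. □

## 5. Large sets of nearest points

Fix $\Lambda>1$. We construct a unit ball between $\Lambda^{-1}U$ and $\Lambda U$ with a rich supply of faces.

A *cell of length* $n\ge0$ is a tuple $c=(f;u,v_1,\dots,v_n)\in X^*\times X^{n+1}$ such that $f(u)=1$, $f(v_i)=0$, and $f$, $u$, $u\pm v_i$ all have norm less than $\Lambda$. We call $u$ and $u\pm v_i$ the *points* of $c$. Tuples are measured in the maximum of the norms of their coordinates.

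Given $S\subset X$ and $T\subset X^*$, the cell is *compatible* with $(S,T)$ if $|f|\le1$ on $S$, and $|g|\le1$ at the points of $c$ for all $g\in T$. It is *tangent* to a symmetric convex body $B$ if $f\in B^\circ$ and its points lie in $B$.

**Lemma 5.1.** *There are a symmetric $B\in\mathscr C(X)$ with $\Lambda^{-1}U\subset B\subset\Lambda U$, and increasing finite sets $S_j\subset B$, $T_j\subset B^\circ$ whose elements have norm less than $\Lambda$, with the following property.*

*Suppose $c_j$ are cells of a fixed length, with $c_j$ compatible with $(S_j,T_j)$. Then there are a subsequence $c_{j(k)}$ and cells $c'_k$ tangent to $B$ such that corresponding coordinates $\xi_k$ of $c_{j(k)}$ and $\xi_k'$ of $c_k'$ satisfy*
$$\xi'_k-\xi_k\to0\text{ weakly},\qquad\|\xi'_k-\xi\|-\|\xi_k-\xi\|\to0\text{ for every fixed }\xi.$$

*Proof.* Fix countable dense subsets of $X$ and $X^*$. On each $X^*\times X^{n+1}$ consider countably many *test functions*: the distance of a coordinate from one of these dense elements, and the pairing of a coordinate with one of them. A *test set* is a finite intersection of preimages of rational open intervals under test functions. List the test sets of all lengths as $G_1,G_2,\dots$.

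Start with $S_0=T_0=\emptyset$. If $G_j$ contains a cell compatible with $(S_{j-1},T_{j-1})$, choose one, and form $S_j$ and $T_j$ by adding its points and its functional. Otherwise leave both sets unchanged. Let
$$B=\overline{\operatorname{conv}}\Bigl(\Lambda^{-1}U\cup\bigcup_j(S_j\cup-S_j)\Bigr).$$
Every chosen functional has modulus at most $1$ on $\Lambda^{-1}U$ and at every chosen point. Hence every chosen cell is tangent to $B$.

Given $c_j$, pass to a subsequence along which all test functions converge. For each $k$, take a test set $G_i$ that confines the first $k$ test functions to intervals of length less than $1/k$ about their limits. Late terms of the subsequence lie in $G_i$ and are compatible with $(S_{i-1},T_{i-1})$. So a cell was chosen at stage $i$; call it $c'_k$. Every test function has the same limit along $c'_k$ as along the subsequence. Boundedness of the cells and density give the conclusion. □

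We keep this $B$ for the rest of the section, and write $|\cdot|$ for the norm with unit ball $B$. Tangency always refers to $B$.

**Lemma 5.2.** *If $f_0\in B^\circ$, $u_0\in B$ and $f_0(u_0)=1$, then $(f_0;u_0)$ is a norm limit of tangent cells of length $0$.*

*Proof.* Choose $\Lambda_j\in(1,\Lambda)$ exceeding the norms of all elements of $S_j$ and $T_j$. Put
$$B_j=(1-1/j)B+(1/j)\operatorname{conv}(\Lambda_j^{-1}U\cup S_j\cup-S_j).$$
This is the unit ball of an equivalent norm. We have $S_j\subset B_j$ and $T_j\subset B_j^\circ$, and all elements of $B_j$ and $B_j^\circ$ have norm less than $\Lambda$. Thus each $(f;u)\in B_j^\circ\times B_j$ with $f(u)=1$ is a cell compatible with $(S_j,T_j)$.

The Bishop–Phelps–Bollobás theorem [3] says that for each $\varepsilon>0$ there is $\delta>0$, independent of the Banach space, such that any unit functional and unit vector with pairing above $1-\delta$ are within $\varepsilon$ of a unit functional and unit vector with pairing $1$. Since $B_j\to B$ in the Hausdorff metric, it provides cells of the above kind converging in norm to $(f_0;u_0)$. Apply Lemma 5.1. □

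Fix increasing finite dimensional subspaces $X_j\subset X$ and $E_j\subset X^*$ with dense unions.

**Lemma 5.3.** *Let $\delta>0$, and suppose $q=(g;w,z_1,\dots,z_n)$ satisfies*
$$\begin{gathered}g\in\operatorname{int}B^\circ,\qquad w,\ w\pm z_i\in\operatorname{int}B,\\ \|g\|,\ \|w\|,\ \|w\pm z_i\|<\Lambda-3\delta,\qquad|1-g(w)|,\ |g(z_i)|<\delta^2.\end{gathered}\tag{5.1}$$
*Let $0\le\rho<\Lambda-\|w\|-\delta$. Then there are tangent cells $(f_k;u_k,v_{1,k},\dots,v_{n+1,k})$ converging weakly to $(q,0)$, whose initial cells of length $n$ are within $4\delta$ of $q$, such that*
$$\|v_{i,k}-z_i\|\to|g(z_i)|/\delta\quad(i\le n),\qquad\|v_{n+1,k}\|\to\rho.$$

*Proof.* Let $Z_j$ be the span of $X_j$, $S_j$, $w$ and the $z_i$. Take finitely many unit functionals whose maximum at each $z\in Z_j$ is at least $\|z\|/2$. Choose a unit vector $e_j$ annihilated by these functionals and by $g$, $T_j$ and $E_j$. For $z\in Z_j$,
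$$\|z-e_j\|\ge\max\{\|z\|/2,\,1-\|z\|\}\ge1/3.$$
So there is $e_j^*$ vanishing on $Z_j$, with $e_j^*(e_j)=1$ and $\|e_j^*\|\le3$. Choose also a unit vector $e'_j$ annihilated by $g$, $e_j^*$, $T_j$ and $E_j$. The sequences $e_j$, $e_j'$ and $e_j^*$ are weakly null. Put
$$c_j=\Bigl(g+\delta e_j^*;\ \ w+\frac{1-g(w)}{\delta}e_j,\ \ \Bigl(z_i-\frac{g(z_i)}\delta e_j\Bigr)_{i\le n},\ \ \rho e'_j\Bigr).$$
Its functional equals $1$ at the first vector and $0$ at the others. By (5.1) and the bound on $\rho$, it is a cell. It is compatible with $(S_j,T_j)$, because $e_j^*$ vanishes on $S_j$ and $T_j$ annihilates $e_j$ and $e'_j$. Its initial cell of length $n$ is at distance at most $3\delta$ from $q$. Apply Lemma 5.1 and discard finitely many terms. □

Now let $R$ be the set of all
$$(A;f;u,v_1,v_2,\dots)\in\mathscr C(X)\times X^*\times X\times X^{\mathbb N}$$
such that each $(f;u,v_1,\dots,v_n)$ is a tangent cell, $u$ and all $u+v_i$ belong to $A$, and $f\le1$ on $A$. By (2.1) and (2.2), $R$ is a $G_\delta$, hence Polish. Let $\pi$ be its projection to $\mathscr C(X)$.

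Say that a tuple $(g;w,z_1,\dots,z_n)$ *fits* a frame $(F,W)$ if $g<1$ on $F$, and $w$ and all $w+z_i$ lie in $W$. This is a weakly open condition. We shall use the following observation repeatedly.

(5.2) If a tangent cell $(f;u,v_1,\dots,v_n)$ fits a frame $(F,W)$ for $\mathscr O$, then $A=\operatorname{conv}(F\cup\{u,u+v_1,\dots,u+v_n\})$ belongs to $\mathscr O$, and $(A;f;u,v_1,\dots,v_n,0,0,\dots)\in R$.

**Lemma 5.4.** (a) *Every nonempty open subset of $R$ has somewhere dense image under $\pi$.*

(b) *There is a dense $G_\delta$ set $R'\subset R$ at each point of which $\{v_i:i\ge1\}$ is not relatively compact and has closed linear span $\ker f$.*

*Proof.* Fix $(A;f;u,v_1,\dots)\in R$ and a basic neighborhood $O$ of it. Thus $O$ consists of the elements whose set lies in an open $\mathscr O\ni A$ and whose initial cell of length $n$ is at distance less than $\eta$ from $c=(f;u,v_1,\dots,v_n)$. Choose a frame $(F,W)$ for $\mathscr O$ with $A\subset W$ and $f<1$ on $F$. Then $c$ fits this frame.

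Let $0<\delta<\eta/5$ be so small that $f$ and the points of $c$ have norm less than $\Lambda-3\delta$. For any such $\delta$ we can choose $t<1$ so close to $1$ that $tc$ satisfies (5.1), fits $(F,W)$, and is at distance less than $\delta$ from $c$.

(a) Let $G$ be the open set of tuples that satisfy (5.1) and are at distance less than $\delta$ from $c$. Let $\mathscr V$ consist of those $A'\in\mathscr O$ for which some $q=(g;w,z_1,\dots,z_n)\in G$ satisfies
$$w,\ w+z_i\in A',\qquad\sup_{A'}g<1.$$
By (2.1) and (2.3), $\mathscr V$ is open. It contains $\operatorname{conv}(F\cup\{tu,tu+tv_1,\dots,tu+tv_n\})$, with $q=tc$.

Let $\mathscr O'\subset\mathscr V$ be nonempty and open. Take $A'\in\mathscr O'$, a corresponding $q$, and a frame $(F',W')$ for $\mathscr O'$ with $F'\subset A'\subset W'$. Then $q$ fits this frame. By Lemma 5.3, so does a tangent cell within $4\delta$ of $q$. By (5.2), $\pi(O)$ meets $\mathscr O'$. Hence $\pi(O)$ is dense in $\mathscr V$.

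(b) For $y\in X$ and $m\ge1$, let $R_{y,m}$ be the open subset of $R$ on which
$$\|y-f(y)u-\beta v_i\|<1/m\quad\text{and}\quad d(v_j,X_m)>(\Lambda-\|u\|)/8$$
for some $i,j$ and some real $\beta$. We show that it meets $O$.

Return to our fixed cell $c$, and put $z=y-f(y)u$ and $\rho=(\Lambda-\|u\|)/2$. Take the above $\delta$ so small that $\delta<\rho$, and that all $f',u'$ within $5\delta$ of $f,u$ satisfy
$$\|f'(y)u'-f(y)u\|<1/(2m),\qquad\Lambda-\|u'\|<3\rho.$$
Choose $t$ accordingly. Since $f(z)=0$, the tuple $(tc,sz)$ satisfies (5.1) and fits $(F,W)$ for small $s>0$. Apply Lemma 5.3 to this tuple and $\rho$.

The resulting tangent cells have length $n+2$ and eventually fit $(F,W)$. Their vectors $v_{n+1,k}$ converge in norm to $sz$, which gives the first inequality, with $\beta=1/s$, for large $k$. Their last vectors $v_{n+2,k}$ are weakly null with norms tending to $\rho$. Consequently
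$$\ell:=\liminf_kd(v_{n+2,k},X_m)\ge\rho/2.$$
Indeed, along a subsequence realizing $\ell$, nearest points in $X_m$ converge to some $x$. Weak lower semicontinuity gives $\|x\|\le\ell$, and then $\rho\le\|x\|+\ell\le2\ell$. Since $\rho/2>3\rho/8$, the second inequality also holds for large $k$. By (5.2), $R_{y,m}$ meets $O$.

Let $R'$ be the intersection of the sets $R_{y,m}$ over all $m$ and all $y$ in a countable dense set. The map $y\mapsto y-f(y)u$ projects $X$ onto $\ker f$, so the first inequality gives the assertion about the span. The second rules out relative compactness, since $d(\cdot,X_m)\to0$ uniformly on compact sets. □

**Theorem 5.5.** *Let $X$ be an infinite dimensional separable reflexive space, and let $\Lambda>1$. There is a norm $|\cdot|$ with $\Lambda^{-1}\|\cdot\|\le|\cdot|\le\Lambda\|\cdot\|$ for which the following holds. For most $A\in\mathscr C(X)$, there is a dense set of points $x\in X$ such that $P(x,A)$ is noncompact and its closed affine hull is a hyperplane.*

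*Proof.* We use the norm constructed above. Call $(x,A)$ *exceptional* if $P(x,A)$ has the two stated properties.

First let $(A;f;u,v_1,\dots)\in R'$. For $a\in A$ we have $|2u-a|\ge f(2u-a)\ge1$. Equality holds at $a=u$ and at each $a=u+v_i$, since $u$ and $u-v_i$ belong to $B$. Thus
$$\{u,u+v_1,u+v_2,\dots\}\subset P(2u,A)\subset\{f=1\},$$
and $(2u,A)$ is exceptional.

Now fix $x_0\in X$ and $\varepsilon>0$. Let $\mathscr A$ be the family of sets $A$ for which $(x,A)$ is exceptional for some $x$ with $\|x-x_0\|<\varepsilon$. By separability it suffices to show that $\mathscr A$ is residual.

Let $\mathscr O$ be nonempty and open. Take a frame $(F,W)$ for it, and translate $F$ slightly so that $x_0\notin\operatorname{conv}F$. Let $a_0\in P(x_0,\operatorname{conv}F)$, and put $d=|x_0-a_0|$ and $u_0=(x_0-a_0)/d$. Separation gives $f_0\in B^\circ$ with $f_0(u_0)=1$ and $f_0\le f_0(a_0)$ on $F$. Choose $r\in(0,d)$ with $x_0-ru_0\in W$, and define the homothety
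$$H(x)=2u_0+(x-x_0)/r.$$
Then $u_0\in H(W)$, and $f_0\le2-d/r<1$ on $H(F)$. So $(f_0;u_0)$ fits the frame $(H(F),H(W))$ for $H(\mathscr O)$. By Lemma 5.2 and (5.2), the open set
$$O=\{(A;f;u,v_1,\dots)\in R:A\in H(\mathscr O),\ 2r\|u-u_0\|<\varepsilon\}$$
is nonempty. By Lemmas 5.4 and 3.2, $\pi(O\cap R')$ is residual in a nonempty open subset of $H(\mathscr O)$.

Homotheties preserve exceptional pairs, and $H^{-1}(2u)=x_0+2r(u-u_0)$. Hence $H^{-1}(\pi(O\cap R'))\subset\mathscr A$, and $\mathscr A$ is residual in a nonempty open subset of $\mathscr O$. As $\mathscr O$ was arbitrary, $\mathscr A$ is residual. □

A set is *approximatively compact* if every minimizing sequence for each of its nearest point problems has a convergent subsequence. This forces every $P(x,A)$ to be compact.

**Corollary 5.6.** *For the norm of Theorem 5.5, most members of $\mathscr C(X)$ are neither Chebyshev nor approximatively compact. For most $A$, the set of points with more than one nearest point in $A$ is dense and meager.*

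*Proof.* Meagerness is Beer's theorem [1]. The rest follows from Theorem 5.5. □

## 6. Nonrotund spaces in which most sets are Chebyshev

Segments in the unit sphere do not by themselves make the Chebyshev sets meager. Suppose that $a\ne b$ belong to $P(x,A)$, and let $d=d(x,A)$. Separation gives a unit functional $f$, bounded above on $A$, which equals $1$ at the unit vectors $(x-a)/d$ and $(x-b)/d$. Thus $b-a$ is parallel to a segment in the face $U\cap\{f=1\}$.

**Theorem 6.1.** *Most closed convex subsets of $\ell_2\oplus_1\ell_2$ are Chebyshev.*

*Proof.* Represent functionals by the usual inner product of $\ell_2\times\ell_2$, and put $J(x_1,x_2)=(x_1,-x_2)$. A unit functional $f=(f_1,f_2)$ has a nontrivial face only if $\|f_1\|_2=\|f_2\|_2=1$. That face is the segment from $(f_1,0)$ to $(0,f_2)$, with direction $Jf$.

Let $\mathscr F(y,m)$ consist of the sets $A$ for which there are $a,b\in A\cap mU$ such that $f=J(b-a)$ satisfies $\langle f,y\rangle\ge1$ and $\sup_Af\le m$. By the preceding remarks, every non-Chebyshev set belongs to some $\mathscr F(y,m)$ with $m\in\mathbb N$ and $y$ in a fixed countable dense set. Weak compactness of $mU$, (2.1) and (2.2) show that $\mathscr F(y,m)$ is closed. It remains to show that it contains no nonempty open $\mathscr O$.

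Take a frame $(\{p_1,\dots,p_n\},W)$ for $\mathscr O$. In the diagonal $\Delta=\{(z,z):z\in\ell_2\}$, choose orthonormal $e_1,\dots,e_n$ that are annihilated by the functionals of $W$ and orthogonal to $Jy,Jp_1,\dots,Jp_n$. Let $E$ be their span. For small $\varepsilon>0$,
$$A=\operatorname{conv}\{p_i+\varepsilon Je_i:i\le n\}+E\in\mathscr O.$$
Suppose that $a,b\in A$ and that $f=J(b-a)$ is bounded above on $A$. Then $f\perp E$. Write $b-a=\sum_ic_i(p_i+\varepsilon Je_i)+e$ with $e\in E$. Since $J\Delta\perp\Delta$, we get $0=\langle f,e_j\rangle=\varepsilon c_j$ for every $j$. Hence $f=Je$, and $\langle f,y\rangle=\langle e,Jy\rangle=0$. So $A\notin\mathscr F(y,m)$. □

**Theorem 6.2.** *Let $Y$ be infinite dimensional, separable, reflexive and rotund. Then most closed convex subsets of $Y\oplus_\infty\mathbb R$ are Chebyshev.*

*Proof.* Let $t$ denote the last coordinate functional. If a unit functional other than $\pm t$ has a nontrivial face, that face is a vertical segment. So each non-Chebyshev set belongs, for some $m\in\mathbb N$, to one of the closed families
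$$\{A:a+(0,1/m)\in A\text{ for some }a\in A\cap mU\},\qquad\{A:\sup_At\le m\},\qquad\{A:\inf_At\ge-m\}.$$
Let $(F,W)$ be a frame for a nonempty open $\mathscr O$. Perturb $F$ so that its $Y$-components are linearly independent. Then $\operatorname{conv}F\in\mathscr O$ contains no vertical segment. Next perturb the functionals of $W$ so that they are, together with $t$, linearly independent, and choose $e$ in their common kernel with $t(e)=1$. Then $\operatorname{conv}F+\mathbb Re\in\mathscr O$, and $t$ is unbounded in both directions on this set. All the listed families are therefore nowhere dense. □

The space $\ell_2\oplus_1\mathbb R$ is norm-one complemented in $\ell_2\oplus_1\ell_2$, and it is the dual of $\ell_2\oplus_\infty\mathbb R$. By Theorem 4.5, the property that most sets are Chebyshev therefore passes neither to such subspaces nor to duals. We do not have a geometric characterization of the norms on each side of the dichotomy in Theorem 3.4.
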